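\documentclass[12pt,oneside]{article}
\usepackage{latexsym,amsmath,amssymb}

\newtheorem{thm}{Theorem}[subsection]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{expl}[thm]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\argmax}{argmax}

\begin{document}

\title{Quasi-Leontief Functions on Partially Ordered Sets: A Short Proof of the Existence of Efficient Maximizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} Call a function $u$ on a partially ordered set quasi-Leontief when each set $\{x': u(x')\geqslant u(x)\}$ consists of one point and everything above it. Briec, Liang and Horvath proved that, if $u$ is quasi-Leontief in each of $n$ variables separately, then every maximizer of $u$ on a product of comprehensive sets lies above an efficient maximizer. We derive this theorem from the definitions, by an induction on $n$ whose step is one chain of two inequalities. Dual maps, coordinatewise efficiency and the fixed point description of efficient points are not needed. We also give short proofs of the two other theorems of their paper.

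\section{Introduction}\label{intro}

Let $u$ map a partially ordered set $X$ into a totally ordered set $\Lambda$. A point $x$ is efficient when no point strictly below it has utility at least $u(x)$. The function is quasi-Leontief when each inequality $u(x')\geqslant u(x)$ is equivalent to an inequality $x'\geqslant x^\circ$, with $x^\circ$ depending only on $x$. On a product $X_1\times\cdots\times X_n$, it is individually quasi-Leontief when this holds in each variable separately. The main theorem of Briec, Liang and Horvath \cite[Theorem 3.1.5]{blh1} states that every maximizer of such a function on a product of comprehensive sets lies above an efficient maximizer.

\medskip\noindent
Theirs is the only proof we know of, and it has three parts. First, the coordinates are lowered one after the other. Second, after each move, all the coordinates already treated are shown to be still efficient for the new partial functions; the final point is thus a fixed point of a multivalued map $\mathbb{P}_u$. Third, fixed points of $\mathbb{P}_u$ are shown to be efficient \cite[Proposition 3.1.4]{blh1}, by means of the dual maps $u^\sharp$ of \cite[Propositions 2.1.8 and 2.1.12]{blh1}.

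\medskip\noindent
We remove the second and third parts by changing the induction hypothesis. The induction is on the number of factors, and the hypothesis is the conclusion itself: the first $n-1$ coordinates can be made efficient \emph{as a block}. Lowering the last coordinate then gives an efficient point, for the sole reason that $u$ is isotone in that coordinate.

The point so obtained is the one found in \cite{blh1}, and the idea of lowering one coordinate at a time is taken from there. On $\{0,1\}^n$ it is the familiar deletion procedure for finding a minimal set with a monotone property; see \cite{msj} and its references for that problem. Our contribution is the shorter verification.

\medskip\noindent
Section \ref{basic} contains the definitions and one elementary lemma. Sections \ref{char} and \ref{max} treat the two other theorems of \cite{blh1}: the characterization of regular quasi-Leontief functions, and the existence theorem for maximizers which is applied to games in \cite{blh2}. The main result, Theorem \ref{main}, is proved in Section \ref{indiv}, which can be read immediately after Section \ref{basic}. No result of \cite{blh1} is assumed.

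\section{Quasi-Leontief functions}

Throughout, $X$ is a partially ordered set and $\Lambda$ is a totally ordered set. A function $u:X\to\Lambda$ is {\bf isotone} if it preserves $\leqslant$. Its {\bf upper level sets} are the sets $\{x\in X:u(x)\geqslant\lambda\}$, $\lambda\in\Lambda$. A set $S\subset X$ is {\bf comprehensive} if it contains every point lying below one of its points. We write $\argmax(u;S)$ for the set of maximizers of $u$ on $S$, and $[b,a]$ for the {\bf interval} $\{x\in X:b\leqslant x\leqslant a\}$.

\subsection{Efficient points and upper level sets}\label{basic}

The following are Definitions 3.1.3, 2.1.5 and 2.1.9 of \cite{blh1}.

\begin{defn}
A point $x\in X$ is efficient for $u:X\to\Lambda$ if $x'\leqslant x$ and $u(x')\geqslant u(x)$ together imply $x'=x$.
\end{defn}

\begin{defn}
A function $u:X\to\Lambda$ is quasi-Leontief if to each $x\in X$ there corresponds a point $x^\circ\in X$ such that
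\begin{equation}\label{ql}
\forall x'\in X\qquad u(x')\geqslant u(x)\ \Longleftrightarrow\ x'\geqslant x^\circ.
\end{equation}
It is regular if, in addition, each nonempty upper level set has a least element.
\end{defn}

\begin{lem}\label{iso}
A quasi-Leontief function $u$ is isotone and, for all $x\in X$, $x^\circ\leqslant x$ and $u(x^\circ)=u(x)$.
\end{lem}

{\it Proof:} Taking $x'=x$ in (\ref{ql}) gives $x\geqslant x^\circ$. Hence $x'\geqslant x$ implies $x'\geqslant x^\circ$, that is $u(x')\geqslant u(x)$. In particular $u(x)\geqslant u(x^\circ)$, and taking $x'=x^\circ$ in (\ref{ql}) gives the reverse inequality.\hfill$\Box$

\subsection{Characterization of regular quasi-Leontief functions}\label{char}

The characterization in \cite{blh1} rests on the following property of $u$.

\medskip\noindent
{\bf Property $\boldsymbol{(\Phi)}$} {\it Any two points $x$, $x'$ of $X$ have a common lower bound at which $u$ takes the value $\min\{u(x),u(x')\}$.}

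\medskip\noindent
The next statement contains \cite[Theorem 2.2.3]{blh1}, which has additional hypotheses on $X$ and $\Lambda$. The proof given there constructs infima of chains, shows that $u$ preserves them, and applies Zorn's Lemma. We apply instead, directly to an upper level set, the finite intersection argument that is classical for compact ordered spaces; see \cite[Chapter VI]{cld}. Compact spaces are understood to be Hausdorff.\footnote{Some separation is implicit in \cite{blh1}. Declare the upward subsets of $[0,1]$ to be the closed sets, and give $\Lambda=\{0,1\}$ the discrete topology. If compactness meant only the existence of finite subcovers, the indicator function of $]0,1]$ would be a counterexample to \cite[Theorem 2.2.3]{blh1}.}

\begin{thm}
Let $X$ carry a topology in which intervals are compact, and let the upper level sets of $u:X\to\Lambda$ be closed and bounded below. Then $u$ is regular quasi-Leontief exactly when it is isotone and satisfies $(\Phi)$.
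\end{thm}

{\it Proof:} Let $u$ be quasi-Leontief. It is isotone by Lemma \ref{iso}. If $u(x)\leqslant u(x')$, then $x^\circ$ lies below $x$ and $x'$ and has utility $u(x)$; this gives $(\Phi)$.

Conversely, let $U$ be a nonempty upper level set, $a$ a point of $U$ and $b$ a lower bound of $U$. By $(\Phi)$, finitely many points of $U$ always have a common lower bound in $U$. The sets
\[
U\cap[b,x],\qquad x\in U,\ x\leqslant a,
\]
therefore have the finite intersection property. They are compact, hence closed in the compact space $[b,a]$, so they have a common point $m\in U$. Given $y\in U$, choose $x\in U$ below both $y$ and $a$; then $m\leqslant x\leqslant y$. Thus $m$ is the least element of $U$ and, $u$ being isotone, $U=\{x\in X:x\geqslant m\}$.\hfill$\Box$

\subsection{Maximizers of quasi-Leontief functions}\label{max}

{\bf Property (CUC)} {\it A set $S\subset X$ has this property if every nonempty chain of $S$ which is bounded above in $X$ has a supremum, and this supremum lies in $S$.}

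\begin{thm}[{\cite[Theorem 2.4.3]{blh1}}]
Let $u:X\to\Lambda$ be quasi-Leontief and let $S\subset X$ be nonempty, comprehensive, bounded above and (CUC). Then some maximal element of $S$ belongs to $\argmax(u;S)$.
\end{thm}

{\it Proof:} The set $C=\{x^\circ:x\in S\}$ is contained in $S$, which is comprehensive. It is a chain, because $u(y)\geqslant u(x)$ gives $u(y^\circ)\geqslant u(x)$, that is $y^\circ\geqslant x^\circ$. By hypothesis every nonempty chain of $S$ has an upper bound in $S$. Take such a bound for $C$ and, by Zorn's Lemma, a maximal element $m$ of $S$ above it. For all $x\in S$ we have $m\geqslant x^\circ$, that is $u(m)\geqslant u(x)$.\hfill$\Box$

\medskip\noindent
The chain $C$ and the use of Zorn's Lemma come from \cite{blh1}. What we omit is the proof that $\sup C$ is efficient.

\section{Individually quasi-Leontief functions}\label{indiv}

From now on $X=X_1\times\cdots\times X_n$ is a product of partially ordered sets, ordered coordinatewise. There is no topology, and regularity is not assumed.

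\begin{defn}
A function $u:X\to\Lambda$ is individually quasi-Leontief if every function of one variable obtained by fixing all the other variables is quasi-Leontief.
\end{defn}

Two examples show that any proof of the main theorem must use both the finiteness of $n$ and the monotonicity contained in (\ref{ql}).

\begin{expl}[Functions without efficient maximizers]\quad\\
{\rm $\boldsymbol{[1]}$ On $\{0,1\}^{\mathbb N}$ let $u(x)=1$ if infinitely many coordinates of $x$ equal $1$, and $u(x)=0$ otherwise. The partial functions are constant on $\{0,1\}$, hence quasi-Leontief. No maximizer is efficient, since changing a $1$ into a $0$ gives a smaller maximizer.

\medskip\noindent
$\boldsymbol{[2]}$ On $[0,1]^2$ let $u$ be the indicator function of $\{(t,t):0<t\leqslant1\}$. A nonempty upper level set of a partial function is either $[0,1]$ or a single point, so it has a least element. The partial functions are not all isotone, and no maximizer is efficient.}
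\end{expl}

\subsection{Efficient maximizers}

\begin{thm}[{\cite[Theorem 3.1.5]{blh1}}]\label{main}
Let $u:X_1\times\cdots\times X_n\to\Lambda$ be individually quasi-Leontief and let $S=S_1\times\cdots\times S_n$, where each $S_i\subset X_i$ is comprehensive. Then below every $x^\star\in\argmax(u;S)$ there is an efficient point $x^\flat\in\argmax(u;S)$.
\end{thm}

{\it Proof:} Every point below $x^\star$ belongs to $S$, so it suffices to prove:
\begin{equation}\label{claim}
\hbox{below each $x\in X$ there is an efficient point of utility $u(x)$.}
\end{equation}
We use induction on $n$. For $n=0$ the product is a single point and (\ref{claim}) is trivial.

Let $n\geqslant1$ and write $x=(y,t)$ with $t\in X_n$. The function $u(\cdot,t)$ is individually quasi-Leontief in $n-1$ variables, so it has an efficient point $y^\flat\leqslant y$ with $u(y^\flat,t)=u(x)$. Let $t^\circ$ be the point associated to $t$ by the quasi-Leontief function $u(y^\flat,\cdot)$. By Lemma \ref{iso}, $(y^\flat,t^\circ)$ lies below $x$ and has utility $u(x)$.

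To see that it is efficient, let $(z,s)\leqslant(y^\flat,t^\circ)$ and $u(z,s)\geqslant u(x)$. Since $s\leqslant t$ and $u(z,\cdot)$ is isotone,
\begin{equation}\label{key}
u(z,t)\ \geqslant\ u(z,s)\ \geqslant\ u(y^\flat,t).
\end{equation}
As $y^\flat$ is efficient for $u(\cdot,t)$, the two ends of (\ref{key}) give $z=y^\flat$. The second inequality then reads $u(y^\flat,s)\geqslant u(y^\flat,t)$, that is $s\geqslant t^\circ$. Hence $(z,s)=(y^\flat,t^\circ)$.\hfill$\Box$

\bigskip\noindent
{\bf Remark.} The proof gives more than was stated. The order of $\Lambda$ need not be total, and $S$ may be any comprehensive subset of $X$. Moreover, $t^\circ$ may be replaced by any efficient point of $u(y^\flat,\cdot)$ which lies below $t$ and has the same utility: once $z=y^\flat$ is known, efficiency of $t^\circ$ gives $s=t^\circ$. Consequently, an isotone function on a finite product has property (\ref{claim}) as soon as all its partial functions of one variable have it.

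\end{document}
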